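# A short proof of the convergence rate of adaptive Huber trace regression with nonconvex regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Peng, Lian and Liu (J. Complexity, 2024) obtained the convergence rate of the adaptive Huber estimator of a low-rank matrix under a nonconvex spectral penalty, when the errors have only a finite $(1+\delta)$-th moment. We give a short, elementary proof of their theorem. The penalty enters only through its Lipschitz constant, and the noise only through one scalar inequality. The argument also covers local minimizers and sub-exponential designs, and it does not require the curvature of the loss to exceed the concavity of the penalty. Separately, we verify the curvature hypothesis of the theorem and show that its cone hypothesis cannot be dropped in general.

*MSC:* 62J05, 62H12

*Keywords:* Trace regression; Huber loss; Heavy tails; Low rank; Nonconvex penalty

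## 1. Introduction

When the noise has few finite moments, sample averages deviate from their means far more often than they do for Gaussian data [3], and least squares inherits this weakness. The Huber loss [9] limits the influence of large residuals. If its threshold grows suitably with the sample size, it estimates the conditional mean at the optimal rate, even for asymmetric errors [4,19].

For matrix covariates, the basic model is the trace regression

$$Y_i=\langle X_i,\Theta^*\rangle+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $\Theta^*\in\mathbb R^{d_1\times d_2}$ has small rank $r\ge 1$. The usual penalty is the nuclear norm [11]. It was combined with the Huber loss by Yu et al. [22] for errors with finite variance, and by Kang et al. [10] for errors with a finite $(1+\delta)$-th moment.

Nonconvex penalties such as SCAD [5] and MCP [23] shrink large singular values less, and Gui et al. [7] analyzed them under the squared loss. For the Huber loss, Tan et al. [20, Theorem 2] proved the Frobenius rate

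$$\sqrt r\,\Big(\frac{d_1+d_2}{n}\Big)^{\min\{\delta/(1+\delta),\,1/2\}},$$

assuming restricted strong convexity (RSC) and that the estimation error lies in a certain cone.

Their proof follows [7]. It moves the concave part of the penalty into the loss, imports a curvature bound for the modified loss, and differentiates a spectral function. It then constructs a subgradient of the nuclear norm and estimates two projections of the optimality condition. The later analyses of nonconvex spectral penalties in [12,18] also require the curvature of the loss to dominate the concavity of the penalty. On the stochastic side, both [20] and [10] split the gradient into a bias and a centered part, and give a Bernstein-type bound for the latter.

None of these steps is needed, for the following reasons.

1. The penalty is $\lambda$-Lipschitz in the nuclear norm. Moving the estimator slightly towards $\Theta^*$ and using convexity of the loss gives the deterministic bound in two displays.
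2. A single scalar inequality bounds the exponential moment of the *uncentered* gradient. It replaces the bias estimate, the variance estimate, the verification of Bernstein's condition and Bernstein's inequality.
3. Beyond basic linear algebra and probability, the only result quoted in the proof is the volume bound for nets of a sphere.

The ingredients have clear antecedents. Combining an optimality bound of size $\lambda$ with a cone condition is how the Dantzig selector is analyzed [1], and Zhang and Zhang [24] use this idea for concave penalties on vectors. The Lipschitz property of such penalties is used in [13], and it passes to matrices by Mirsky's inequality [15]. Localization by convexity is standard [6,16]. Our scalar inequality is a variant of Catoni's [3]. A $(1+\delta)$-moment version is used for bounded designs in [19], and ours allows an unbounded multiplier. Sub-exponential designs were treated for sparse Huber regression in [17]. Our contribution is to show that these few tools prove the whole theorem.

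Section 2 states the results. Section 3, which is not needed for their proof, examines the RSC and cone hypotheses, and Section 4 concludes. The complete proof of the main theorem is in Appendix A, and the proofs for Section 3 are in Appendix B.

## 2. Methodology and main results

### 2.1. Notations

Put $d=\min\{d_1,d_2\}$, $D=d_1+d_2$ and $\beta=\min\{\delta,1\}$. For matrices in $\mathbb R^{d_1\times d_2}$, let $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$, and let $\sigma_1(A)\ge\dots\ge\sigma_d(A)$ be the singular values. The operator, Frobenius and nuclear norms are $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Recall that $|\langle A,A'\rangle|\le\|A\|_{op}\|A'\|_*$. We write $\psi(x)=\operatorname{sign}(x)\min\{|x|,1\}$.

### 2.2. Methodology and main results

The pairs $(X_i,\varepsilon_i)$ in (1) are independent, and each $X_i$ is distributed as $X$. For $\alpha>0$, the Huber loss is

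$$l_\alpha(x)=\begin{cases}x^2,&|x|\le\alpha,\\ 2\alpha|x|-\alpha^2,&|x|>\alpha.\end{cases}$$

It is convex, with $l_\alpha'(x)=2\alpha\psi(x/\alpha)$. The estimator $\hat\Theta$ minimizes $L+\mathcal R_\lambda$ over $\mathbb R^{d_1\times d_2}$, where

$$L(\Theta)=\frac1n\sum_{i=1}^n l_\alpha(Y_i-\langle X_i,\Theta\rangle),\qquad \mathcal R_\lambda(\Theta)=\sum_{j=1}^d p_\lambda(\sigma_j(\Theta)).$$

We write $\hat\Delta=\hat\Theta-\Theta^*$ and $G=\nabla L(\Theta^*)$. The conditions of [20] are as follows.

**(C1)** For some $\delta>0$, almost surely $\mathbb E[\varepsilon_i|X_i]=0$ and $\mathbb E[|\varepsilon_i|^{1+\delta}|X_i]\le\nu_{i,\delta}$, where $\nu_\delta=n^{-1}\sum_i\nu_{i,\delta}<\infty$.

**(C2)** The eigenvalues of $\mathbb E[vec(X)vec(X)^\top]$ lie in $[\rho_l,\rho_u]\subset(0,\infty)$.

**(C3)** $\mathbb E\exp(\langle X,A\rangle^2/K_X^2)\le2$ whenever $\|A\|_F=1$.

**(C4)** On $[0,\infty)$, the function $p_\lambda(t)=\lambda t+q_\lambda(t)$ is nondecreasing, and it is constant for $t\ge\gamma\lambda$. The function $q_\lambda$ is concave and differentiable, with $q_\lambda(0)=q_\lambda'(0)=0$, $|q_\lambda'|\le\lambda$, and $q_\lambda'(s)-q_\lambda'(t)\ge-\eta_-(s-t)$ for $s\ge t$.

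Our proof uses only two consequences of these conditions.

**(A1)** $\mathbb E[\varepsilon_iX_i]=0$, and there are constants $K,M$ such that, for all unit vectors $u,v$,

$$\frac1n\sum_{i=1}^n\mathbb E\Big[|\varepsilon_i|^{1+\beta}e^{|u^\top X_iv|/K}\Big]\le M.$$

**(A2)** $p_\lambda$ is $\lambda$-Lipschitz on $[0,\infty)$.

**Remark 1.** Condition (C4) gives $0\le p_\lambda'\le\lambda$, hence (A2). For (A1), take $K=2K_X$. Since $|y|/2\le 1/8+y^2/2$, (C3) gives

$$\mathbb Ee^{|u^\top Xv|/K}\le e^{1/8}\sqrt2<2.$$

Conditioning on $X_i$ and using (C1) and Jensen's inequality, we obtain (A1) with $M=2\nu_\delta^{(1+\beta)/(1+\delta)}$.

The $\nu_{i,\delta}$ in (C1) are nonrandom, as they are in the proof of [20, Theorem 2], where they determine $\lambda$. One may instead assume that the conditional moments have second moment at most $K_\varepsilon$, as in the proof of [20, Proposition 1]. The Cauchy–Schwarz inequality then gives (A1) with $M=2(1+K_\varepsilon^{1/2})$.

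Let the columns of $U$ and $V$ be the $r$ leading left and right singular vectors of $\Theta^*$. Define

$$\mathcal P(\Delta)=UU^\top\Delta+(I-UU^\top)\Delta VV^\top,\qquad \mathcal C=\{\Delta:\|\Delta-\mathcal P(\Delta)\|_*\le5\|\mathcal P(\Delta)\|_*\}.$$

This is the cone of [20]. The map $\mathcal P$ is an orthogonal projection whose values have rank at most $2r$. Therefore

$$\|\Delta\|_*\le6\|\mathcal P(\Delta)\|_*\le6\sqrt{2r}\,\|\Delta\|_F\qquad\text{for }\Delta\in\mathcal C.\tag{2}$$

Let $\mathcal E(\Delta)=L(\Theta^*+\Delta)-L(\Theta^*)-\langle G,\Delta\rangle$. This function is convex and vanishes at $0$.

**Definition 1 (RSC).** The RSC condition holds with curvature $\kappa_l>0$ and radius $R\in(0,\infty]$ if

$$\mathcal E(\Delta)\ge\kappa_l\|\Delta\|_F^2\qquad\text{for all }\Delta\in\mathcal C\text{ with }\|\Delta\|_F\le R.\tag{3}$$

Definition 1 of [20] mentions no radius, so it implies (3) for every $R$. Since the Huber loss grows only linearly, the meaningful case is $R<\infty$. Accordingly, the proof in [20] works in a ball whose radius exceeds the error bound. Our statements cover both readings.

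**Theorem 1 (Deterministic bound).** *Assume (A2) and (3). Every local minimizer $\hat\Theta$ of $L+\mathcal R_\lambda$ with $\hat\Delta\in\mathcal C$ satisfies*

$$\min\{\|\hat\Delta\|_F,R\}\le\frac{6\sqrt{2r}}{\kappa_l}\big(\lambda+\|G\|_{op}\big).$$

It remains to bound the gradient.

**Proposition 1.** *Assume (A1). For each $\alpha>0$, with probability at least $1-7^{-D}$,*

$$\|G\|_{op}\le4K\Big(M\alpha^{-\beta}+\frac{5\alpha D}{n}\Big).$$

Balancing the two terms gives the main result.

**Theorem 2.** *Assume (C1)–(C4), or only (A1) and (A2). For any $a,b>0$, let*

$$\alpha=a\Big(\frac nD\Big)^{\max\{1/(1+\delta),1/2\}},\qquad\lambda=b\Big(\frac Dn\Big)^{\min\{\delta/(1+\delta),1/2\}},\tag{4}$$

*and put $b_0=4K(Ma^{-\beta}+5a)$. On an event of probability at least $1-7^{-D}$, every local minimizer $\hat\Theta$ with $\hat\Delta\in\mathcal C$ satisfies*

$$\|\hat\Theta-\Theta^*\|_F\le B_n:=6\sqrt2\,(b+b_0)\,\frac{\sqrt r}{\kappa_l}\Big(\frac{d_1+d_2}{n}\Big)^{\min\{\delta/(1+\delta),1/2\}},\tag{5}$$

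*provided that (3) holds with some $R>B_n$.*

**Remark 2.** Theorem 2 of [20] asserts this rate for global minimizers, under the same RSC and cone hypotheses. Its probability is $1-2\cdot7^{-D}$ and its prefactor is $C\sqrt r/(2\kappa_l-\eta_-)$, where $2\kappa_l>\eta_-\ge0$. Since $1/\kappa_l\le2/(2\kappa_l-\eta_-)$, it follows from (5) with $C=12\sqrt2(b+b_0)$. As in [20], $C$ depends on the moment and tuning constants, but not on $n,d_1,d_2,r$.

Theorem 2 needs neither $2\kappa_l>\eta_-$ nor a lower bound on $b$. It also applies to the capped $L_1$ penalty, which (C4) excludes.

## 3. The RSC and cone hypotheses

We first check that (3) holds with high probability at the natural sample size. The next result is a counterpart of [20, Proposition 2].

**Proposition 2.** *Assume (C1)–(C3). There is $c\ge1$, depending only on $K_X,\rho_l,\nu_\delta,\delta$, with the following property. If $s\ge1$, $\alpha\ge c$ and $n\ge csD$, then with probability at least $1-7^{-D}$,*

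$$\mathcal E(\Delta)\ge\frac{\rho_l}{4}\|\Delta\|_F^2\qquad\text{whenever }\|\Delta\|_*\le\sqrt s\,\|\Delta\|_F\text{ and }\|\Delta\|_F\le\alpha/c.$$

By (2), the choice $s=72r$ gives (3) with $\kappa_l=\rho_l/4$ and $R=\alpha/c$. Under (4), the ratio $R/B_n$ is a constant multiple of $n/(\sqrt rD)$. So once $n/(rD)$ exceeds a constant, the RSC hypothesis can be removed from Theorem 2, and the conclusion holds with probability at least $1-2\cdot7^{-D}$.

We now turn to the cone hypothesis. Lemma 1 of [20] derives it by applying the curvature inequality to $\hat\Delta$ itself. When that inequality is available, the error can be bounded without any cone.

**Proposition 3.** *Assume (C4), $2\kappa_l>\eta_-$ and $\lambda\ge2\|G\|_{op}$. If a global minimizer satisfies $\mathcal E(\hat\Delta)\ge\kappa_l\|\hat\Delta\|_F^2$, then*

$$\|\hat\Delta\|_F\le\frac{(2+\sqrt2)\lambda\sqrt r}{2\kappa_l-\eta_-}.$$

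The constant $2+\sqrt2$ is slightly smaller than the constant $5\sqrt2/2$ in [20, Theorem 1]. However, (3) supplies the required inequality only when $\hat\Delta$ is already known to lie in $\mathcal C$. The following example shows that the cone hypothesis of Theorem 2 does not follow from the others.

**Example 1.** Let $d_1=d_2=d$, $n=d^2$, $r=1$ and $\delta=1$. Let $X_i$ have independent standard normal entries. Let $\varepsilon_i$ be symmetric and independent of $X_i$, with $\mathbb P(|\varepsilon_i|>t)=t^{-3}$ for $t\ge1$. Use (4) and any penalty satisfying (C4), with $a,b,\gamma$ fixed.

Almost surely the $X_i$ form a basis of $\mathbb R^{d\times d}$. Hence a global minimizer $\hat\Theta$ exists, and some matrix fits the data exactly. Comparing the two and using $0\le p_\lambda\le\gamma\lambda^2$ gives $L(\hat\Theta)\le d\gamma\lambda^2=2\gamma b^2$. Since $l_\alpha(x)\ge2\alpha|x|-\alpha^2$,

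$$|\varepsilon_1-\langle X_1,\hat\Delta\rangle|\le\frac\alpha2+\frac{n\gamma b^2}{\alpha}=O(d^{3/2}).$$

The event $\{|\varepsilon_1|>3d^2,\ \|X_1\|_F\le2d\}$ has probability at least $d^{-6}/36$. On it, $\|\hat\Delta\|_F\ge d$ for large $d$. On the other hand, $B_n\to0$, and by Proposition 2, (3) holds with $R>B_n$ outside an event of probability $7^{-2d}$. Since $d^{-6}/36>2\cdot7^{-2d}$ for large $d$, Theorem 2 would be false without the hypothesis $\hat\Delta\in\mathcal C$.

## 4. Concluding remarks

The rate in [20] follows from convexity of the loss, the Lipschitz property of the penalty and one exponential moment bound. The finer shape of SCAD or MCP matters for the sharper oracle-type results of [7], which we do not address. Example 1 shows that a bounded penalty can let the global minimizer fit a single large outlier. It would therefore be useful to know which algorithms return a local minimizer whose error lies in the cone, since Theorem 2 applies to every such point.

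## Appendix A. Proofs of the main results

The following lemma is the nuclear norm case of Mirsky's inequality [15]. We include its classical proof for completeness.

**Lemma 1.** *For all $A,A'\in\mathbb R^{d_1\times d_2}$, we have $\sum_j|\sigma_j(A)-\sigma_j(A')|\le\|A-A'\|_*$. Hence, under (A2),*

$$|\mathcal R_\lambda(A)-\mathcal R_\lambda(A')|\le\lambda\|A-A'\|_*.$$

**Proof.** The symmetric matrix $S=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$ has eigenvalues $\pm\sigma_j(A)$, together with zeros. Define $S'$ from $A'$ in the same way. Split $S-S'=P-N$ into its positive and negative parts, each of trace $\|A-A'\|_*$. The matrix $T=S+N=S'+P$ dominates both $S$ and $S'$, so the ordered eigenvalues $\mu_j$ satisfy

$$|\mu_j(S)-\mu_j(S')|\le2\mu_j(T)-\mu_j(S)-\mu_j(S').$$

Summing over $j$ gives $2\sum_j|\sigma_j(A)-\sigma_j(A')|\le\operatorname{tr}(N+P)=2\|A-A'\|_*$. □

**Proof of Theorem 1.** We may assume $\hat\Delta\ne0$. For small $t>0$, local minimality, Lemma 1 and convexity of $L$ give

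$$L(\hat\Theta)\le L(\hat\Theta-t\hat\Delta)+t\lambda\|\hat\Delta\|_*\le(1-t)L(\hat\Theta)+tL(\Theta^*)+t\lambda\|\hat\Delta\|_*.$$

Thus $L(\hat\Theta)-L(\Theta^*)\le\lambda\|\hat\Delta\|_*$, and so $\mathcal E(\hat\Delta)\le(\lambda+\|G\|_{op})\|\hat\Delta\|_*$.

Let $\tau=\min\{1,R/\|\hat\Delta\|_F\}$. By (3), convexity of $\mathcal E$ and (2),

$$\kappa_l\|\tau\hat\Delta\|_F^2\le\mathcal E(\tau\hat\Delta)\le\tau\mathcal E(\hat\Delta)\le6\sqrt{2r}\,(\lambda+\|G\|_{op})\|\tau\hat\Delta\|_F.$$

Since $\|\tau\hat\Delta\|_F=\min\{\|\hat\Delta\|_F,R\}$, the claim follows. □

**Proof of Proposition 1.** Because $0<\beta\le1$, both $|\psi(x)-x|$ and $|\psi(x)|^k$, for $k\ge2$, are at most $|x|^{1+\beta}$. Hence, for all real $x$ and $z$,

$$e^{\psi(x)z}=1+xz+(\psi(x)-x)z+\sum_{k\ge2}\frac{\psi(x)^kz^k}{k!}\le1+xz+|x|^{1+\beta}e^{|z|}.\tag{6}$$

Let $W=\sum_i\psi(\varepsilon_i/\alpha)X_i$, so that $G=-2\alpha W/n$. Fix unit vectors $u,v$, and apply (6) with $x=\varepsilon_i/\alpha$ and $z=u^\top X_iv/K$. The term $xz$ has mean zero. By independence, the inequality $1+y\le e^y$ and (A1),

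$$\mathbb E\exp(u^\top Wv/K)\le\exp(nM\alpha^{-1-\beta}).$$

The unit spheres of $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$ have $1/4$-nets of sizes at most $9^{d_1}$ and $9^{d_2}$ [21, Corollary 4.2.13]. Replacing the top singular vectors of $W$ by their nearest net points changes $u^\top Wv$ by at most $\|W\|_{op}/2$. So some pair of net points has $u^\top Wv\ge\|W\|_{op}/2$. Summing over all pairs gives

$$\mathbb E\exp\big(\|W\|_{op}/(2K)\big)\le9^D\exp(nM\alpha^{-1-\beta}).\tag{7}$$

By Markov's inequality, $\|W\|_{op}\le2K(nM\alpha^{-1-\beta}+5D)$ except with probability at most $9^De^{-5D}\le7^{-D}$. Multiplying by $2\alpha/n$ gives the claim. □

**Proof of Theorem 2.** By Remark 1, (A1) and (A2) hold. The two exponents in (4) equal $1/(1+\beta)$ and $\beta/(1+\beta)$. Proposition 1 therefore gives $\|G\|_{op}\le b_0(D/n)^{\beta/(1+\beta)}$ with probability at least $1-7^{-D}$. On this event, Theorem 1 gives $\min\{\|\hat\Delta\|_F,R\}\le B_n<R$, which proves (5). □

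## Appendix B. Proofs for Section 3

**Proof of Proposition 2.** We use the standard truncation and contraction argument, in the spirit of [14]. Let $\xi_i$ be independent uniform random signs, independent of the data. We need three textbook inequalities [2, Chapters 6 and 11].

- *Symmetrization.* For independent $\omega_i$ and a separable class of bounded functions $f$, we have $\mathbb E\sup_f\sum_i(\mathbb Ef(\omega_i)-f(\omega_i))\le2\mathbb E\sup_f\sum_i\xi_if(\omega_i)$.
- *Contraction.* If the $\phi_i$ are $\Lambda$-Lipschitz with $\phi_i(0)=0$, and $z$ ranges over a bounded subset of $\mathbb R^n$, then $\mathbb E\sup_z\sum_i\xi_i\phi_i(z_i)\le\Lambda\,\mathbb E\sup_z\sum_i\xi_iz_i$.
- *Bounded differences.* If a function $F$ of $n$ independent variables changes by at most $h$ when one variable changes, then $\mathbb P(F>\mathbb EF+y)\le\exp(-2y^2/(nh^2))$ for $y>0$.

Put $m^2=8K_X^4/\rho_l$, $\phi(z)=\min\{z^2,m^2\}$ and $\chi_i=I\{|\varepsilon_i|\le\alpha/2\}$. On the set $\mathcal T=\{A:\|A\|_F=1,\ \|A\|_*\le\sqrt s\}$, define

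$$H(A)=\frac1n\sum_{i=1}^n\chi_i\,\phi(\langle X_i,A\rangle).$$

The function $z\mapsto l_\alpha(\varepsilon_i-z)-l_\alpha(\varepsilon_i)+l_\alpha'(\varepsilon_i)z$ is convex and nonnegative. If $\chi_i=1$, it equals $z^2$ for $|z|\le\alpha/2$. It is therefore at least $\chi_i\min\{z^2,\alpha^2/4\}$ everywhere. Consequently,

$$\mathcal E(tA)\ge t^2H(A)\qquad\text{for }0\le t\le\alpha/(2m).$$

Taking $c\ge2m$, it suffices to show that $H\ge\rho_l/4$ on $\mathcal T$.

By (C3), $\mathbb E\langle X,A\rangle^4\le2K_X^4$. Also $\chi_i\phi(z)\ge z^2-z^4/m^2-m^2(1-\chi_i)$. Hence (C1), (C2) and Markov's inequality give, for $c$ large enough,

$$\mathbb EH(A)\ge\rho_l-\rho_l/4-m^2\nu_\delta(2/\alpha)^{1+\delta}\ge\rho_l/2.$$

Next apply (7) with $\xi_i$ in place of $\varepsilon_i$, with $\beta=1$, $K=2K_X$ and $M=2$, and with $\sqrt{n/D}\ge1$ in place of $\alpha$. No clipping occurs, and Jensen's inequality gives $\mathbb E\|\sum_i\xi_iX_i\|_{op}\le9K\sqrt{nD}$.

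Let $F=\sup_{\mathcal T}(\mathbb EH-H)$. Since $\phi$ is $2m$-Lipschitz, symmetrization and contraction yield

$$\mathbb EF\le\frac{4m\sqrt s}{n}\,\mathbb E\Big\|\sum_i\xi_iX_i\Big\|_{op}\le36mK\sqrt{sD/n}.$$

Changing one observation changes $F$ by at most $m^2/n$. Thus, except with probability at most $e^{-2D}\le7^{-D}$,

$$F\le(36mK\sqrt s+m^2)\sqrt{D/n}.$$

For $c$ large enough, the right side is at most $\rho_l/4$. □

**Proof of Proposition 3.** Let $h_j=|\sigma_j(\hat\Theta)-\sigma_j(\Theta^*)|$, so that $h_j=\sigma_j(\hat\Theta)$ for $j>r$. The Frobenius case of Mirsky's inequality [15] states that $\sum_jh_j^2\le\|\hat\Delta\|_F^2$. Weyl's inequality [8, Theorem 3.3.16] gives $\sigma_{j+r}(\hat\Delta)\le\sigma_j(\hat\Theta)+\sigma_{r+1}(\Theta^*)=\sigma_j(\hat\Theta)$ for $j+r\le d$. Hence

$$\|\hat\Delta\|_*\le\sqrt{2r}\,\|\hat\Delta\|_F+\sum_{j>r}h_j.$$

By (C4), $p_\lambda$ is $\lambda$-Lipschitz and $p_\lambda(t)\ge\lambda t-\eta_-t^2/2$. Using the first fact for $j\le r$ and the second for $j>r$, we get

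$$\mathcal R_\lambda(\Theta^*)-\mathcal R_\lambda(\hat\Theta)\le\lambda\sqrt r\,\|\hat\Delta\|_F-\lambda\sum_{j>r}h_j+\frac{\eta_-}{2}\|\hat\Delta\|_F^2.$$

Global minimality and $\|G\|_{op}\le\lambda/2$ now give

$$\begin{aligned}\kappa_l\|\hat\Delta\|_F^2\le\mathcal E(\hat\Delta)&\le\frac\lambda2\|\hat\Delta\|_*+\mathcal R_\lambda(\Theta^*)-\mathcal R_\lambda(\hat\Theta)\\&\le\Big(1+\frac1{\sqrt2}\Big)\lambda\sqrt r\,\|\hat\Delta\|_F+\frac{\eta_-}{2}\|\hat\Delta\|_F^2.\end{aligned}$$

Rearranging proves the claim. □
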